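# Slack Regularization Can Destabilize Linear Parameter-Varying Data Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *data-driven predictive control* (DPC) of *linear parameter-varying* (LPV) systems, noise is handled by slack variables and quadratic regularization. The tuning that gives practical stability for time-invariant systems has been conjectured to carry over. We show that, as a guarantee uniform in the scheduling, it does not follow from the hypotheses of the nominal stability theorems. For every horizon, we construct an open-loop stable plant on which the state-feedback scheme, started inside its maximal invariant terminal set, saturates the input forever. For the terminal equality scheme, we construct third-order plants on which the origin becomes unstable. Both failures occur for every persistently exciting data set once the regularization weight is small, the slack weight is large, and the noise is small enough or absent. The scheduling signal depends on the slack weight. For plants with measured state, we also prove that a contractive terminal set, or execution of the whole plan, restores the respective guarantee. For contractive terminal sets, we determine exactly which plant-independent tuning rules work.

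## I. Introduction

Predictive controllers are increasingly built directly from measured trajectories. For *linear time-invariant* (LTI) systems, Willems' Fundamental Lemma [2] turns a Hankel matrix of data into a predictor. The resulting DPC schemes [3] cope with noise through a slack variable, weighted by $\lambda_\sigma$, and a penalty on the Hankel coefficients, weighted by $\lambda_g$. Practical stability of such schemes is established in [4]–[6].

Using the LPV Fundamental Lemma [7], Verhoek et al. [1] developed two LPV-DPC schemes, one with a terminal equality constraint and one with a terminal cost and terminal set. They proved exponential stability of both for exact data. For noise of level $\varepsilon$, they added the two terms above, recalled the LTI tuning $\lambda_g\propto\varepsilon$, $\lambda_\sigma\propto1/\varepsilon$, and conjectured a similar relation for LPV systems [1, Sec. VI-B]. Practical exponential stability and noisy scheduling were left open. Wang and Angeli [8] have since proved practical input-to-state stability for a different, tube-based scheme, with simplex-constrained Hankel coefficients and exact preview. To our knowledge, the question for the regularized schemes has remained open.

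The closest negative results are the examples of Grimm et al. [9], in which nominally stabilizing predictive controllers have no robustness. Those plants are nonlinear. Here the plant is linear along the scheduling, and the controller solves a strictly convex program. It is also classical that quadratic penalties enforce constraints only approximately [10], an error that is normally reduced by raising the weight. Our examples defeat this remedy. Whatever $\lambda_\sigma$ is, the scheduling can set an input gain to order $\lambda_\sigma^{-1/2}$. A vanishing violation of the terminal constraint then corresponds to a non-vanishing change of the input.

Our contributions are:

- **C1:** Third-order plants on which the regularized terminal equality scheme is locally unstable, even if all but the last free move of every plan are applied (Theorem 1). With measured state, applying all the moves restores local practical stability (Proposition 1).
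- **C2:** For every horizon, a stable single-input plant on which the regularized state-feedback scheme remains saturated under constant scheduling (Theorem 2).
- **C3:** Practical exponential stability of the state-feedback scheme for contractive terminal sets, also with noisy scheduling (Theorem 3).
- **C4:** A necessary and sufficient condition on plant-independent tuning rules for C3, and a proof that no rule covers all invariant terminal sets (Theorem 4).

Section II formulates the problem and Section III analyzes the noisy predictor. Sections IV and V treat the two schemes, Section VI treats tuning, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or finite sequence, and $\mathrm{col}$ denotes stacking. $\mathcal H_L$ is the Hankel matrix of depth $L$. Constants in $O(\cdot)$ may depend on the plant, the controller design and the noise-free data. They do not depend on $\lambda_g$, $\lambda_\sigma$, the noise, the time or the scheduling.

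## II. Problem statement

### A. System definition

Consider
$$x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad y_k=x_k,\tag{1}$$
with $A(p)=A_0+\sum_{j=1}^{n_p}p^{(j)}A_j$ and $B(p)$ of the same form. This is a shifted-affine system of lag one, so both schemes of [1] apply. Every sequence in the compact convex set $\mathbb P$ is an admissible scheduling signal, and it is previewed over the horizon $N_c$. The constraint sets $\mathbb U$ and $\mathbb X$ are compact and convex, with the origin in their interiors. The stage cost is $\ell(u,x)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

The *data-dictionary* is a fixed finite trajectory $(\breve u,\breve p,\breve x)$ of (1). The controller receives $\breve x$, $\breve p$ and the online scheduling values with errors of norm at most $\varepsilon_d$ per sample. It measures $z_k$ with $\|z_k-x_k\|\le\varepsilon$, where $\varepsilon_d\le\varepsilon$. Exact scheduling, as in [1], is a special case. For $\lambda_g,\lambda_\sigma\in(0,\infty)$, define
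$$\nu^2=\lambda_g+\frac1{\lambda_\sigma}+\frac{\varepsilon^2}{\lambda_g},\qquad 
\vartheta^2=\lambda_g+\frac1{\lambda_\sigma}+\lambda_\sigma\varepsilon^2+\frac{\lambda_\sigma\varepsilon_d^2}{\lambda_g}.\tag{2}$$
Note that $\varepsilon\le\min\{\nu^2,\vartheta^2\}$. Without noise, both quantities equal $\lambda_g+1/\lambda_\sigma$.

### B. Problem formulation

The conjecture in [1] is informal. Since the nominal theorems there hold for all scheduling signals, we formalize it in the same way.

**Definition 1.** A *tuning rule* is a map $\varepsilon\mapsto(\lambda_g,\lambda_\sigma)$. A scheme with such a rule is *practically exponentially stable* (PES) on a set of initial conditions if there are $C>0$, $\rho\in(0,1)$ and a function $\psi$, with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, such that
$$\|x_k\|\le C\rho^kX_0+\psi(\varepsilon),\qquad k\ge0,$$
for all small $\varepsilon$, all scheduling signals and all noise bounded by $\varepsilon$. Here $X_0$ is the norm of the initial state or initial trajectory. *Local* PES refers to a neighborhood of zero.

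**Problem 1.** Determine whether the hypotheses for nominal stability in [1] imply PES of the regularized schemes, and for which tuning rules.

## III. Data-driven LPV predictors with noise

For a window of length $L$ with scheduling $p$, let $\mathcal P^{n}=\mathrm{blkdiag}_i(p_i\otimes I_n)$ and
$$\Phi(p)=\begin{bmatrix}\mathcal H_L(\breve u)\\ \mathcal H_L(\breve x)\\ \mathcal H_L(\breve p\otimes\breve x)-\mathcal P^{n_x}\mathcal H_L(\breve x)\\ \mathcal H_L(\breve p\otimes\breve u)-\mathcal P^{n_u}\mathcal H_L(\breve u)\end{bmatrix}.$$
Its rank does not depend on $p$. As in [1], the dictionary is *persistently exciting* (PE) if this rank is $(n_p(n_x+n_u)+n_u)L+n_x$. Let $\tilde\Phi$ be the same matrix built from the noisy values, so that $\tilde\Phi=\Phi(p)+O(\varepsilon_d)$. The regularized predictor and its penalty are
$$\tilde\Phi g=\mathrm{col}(\bar u,\ \bar x+\sigma,\ r,\ 0),\qquad \mathcal R=\lambda_g\|g\|^2+\lambda_\sigma\|(\sigma,r)\|^2.\tag{3}$$
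In both schemes, $W_k$ denotes the square root of the optimal cost at time $k$, including $\mathcal R$. The optimizer therefore satisfies
$$\|(\sigma,r)\|\le\frac{W_k}{\sqrt{\lambda_\sigma}},\qquad \varepsilon_d\|g\|\le\min\Big\{\nu,\frac{\vartheta}{\sqrt{\lambda_\sigma}}\Big\}W_k.\tag{4}$$

The next lemma is an LPV counterpart of the prediction error bounds in [4]. Write $\mathcal A=[A_1\cdots A_{n_p}]$ and $\mathcal B=[B_1\cdots B_{n_p}]$.

**Lemma 1.** *Let the dictionary be PE and let $\varepsilon_d$ be small enough.*

*(a) If (3) holds, then $\tilde x=\bar x+\sigma$ satisfies*
$$\tilde x_{i+1}=A(p_i)\tilde x_i+B(p_i)\bar u_i+\mathcal Ar_i+O(\varepsilon_d\|g\|).$$

*(b) For every trajectory $(u,x)$ of (1) on the window, there is a $g=O(\|(u,x)\|)$ with $\tilde\Phi g=\mathrm{col}(u,x+e,0,0)$, where $e=O(\varepsilon_d\|(u,x)\|)$ and the first sample of $e$ is zero.*

*Proof.* Each column $\mathrm{col}(u,x,r,r')$ of $\Phi(p)$ satisfies
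$$x_{i+1}=A(p_i)x_i+B(p_i)u_i+\mathcal Ar_i+\mathcal Br'_i.\tag{5}$$
Applying this to $\Phi(p)g=\tilde\Phi g+O(\varepsilon_d\|g\|)$ gives (a).

The solutions of (5) are freely parametrized by $u,r,r'$ and the first state. By the PE rank, they form the image of $\Phi(p)$. The rows belonging to these free parameters thus have full row rank, uniformly in $p$ by compactness. The corresponding rows of $\tilde\Phi$ have a uniformly bounded right inverse for small $\varepsilon_d$. Use it to prescribe $u$, the first state and $r=r'=0$. Part (a) then bounds $e$. ∎

**Lemma 2.** *If $\mathbb P$ has nonempty interior and $(A(p),B(p))$ is controllable for some $p\in\mathbb P$, then PE dictionaries exist for every $L$.*

The proof is in Appendix A. Since $y=x$, such a plant is also minimal.

## IV. Regularized LPV-DPC with input-output measurements

### A. The scheme

In [1], the regularization is written out for state feedback and stated to apply also to the input-output scheme. We use its direct transcription. Let $\tau\ge1$, let $M=N_c-\tau$ be the number of free moves, and take the window $i=-\tau,\dots,N_c-1$:
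$$\begin{aligned}\min\ &\textstyle\sum_{i=0}^{N_c-1}\ell(\bar u_i,\bar x_i)+\mathcal R\\
\text{s.t. }&(3),\qquad(\bar u_i,\bar x_i)=(u_{k+i},z_{k+i})\ \ (i<0),\\
&\bar u_i\in\mathbb U\ \ (i\ge0),\qquad(\bar u_i,\bar x_i)=0\ \ (i\ge M).\end{aligned}\tag{6}$$
Problem (6) is solved at the *update times* $k=0,m,2m,\dots$, and its first $m$ moves are applied. The receding horizon algorithm of [1] has $m=1$. The LTI analysis in [4] uses $\tau=m=n_x$.

**Condition 1.** Along every scheduling signal, every state $x$ can be steered to zero in $M$ steps by an input sequence of norm $O(\|x\|)$.

Under Condition 1, the nominal problem is feasible near the origin for every preview, with cost $O(\|x\|^2)$. Compactness of the constraints extends this bound to all feasible states. This is [1, Condition 2], so the nominal scheme is exponentially stable by [1, Thm. 1].

### B. Loss of local stability

**Theorem 1.** *Let $1\le\tau\le m<M$. There are a constant $\xi^*>0$ and a minimal plant with $n_x=n_u=3$, $n_p=4$ and polytopic $\mathbb P$ that satisfies Condition 1, admits PE dictionaries, and has the following property for $Q=R=I$ and unit box constraints.*

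*For every PE dictionary there is a $\vartheta_0>0$ such that, whenever $\vartheta\le\vartheta_0$, a periodic scheduling signal determined by $\lambda_\sigma$ destabilizes (6). Specifically, let the plant be unforced before time zero, with $x_j=(2^j\xi_0,0,0)$ for $j\le0$, where $\xi_0>0$ and $\xi_0\ge\sqrt{\lambda_\sigma}\,\varepsilon$. Then, for every noise realization, the first state grows by a factor of at least $3/2$ per step until it exceeds $\xi^*$.*

In the construction, actuation becomes cheaper throughout each period, so the controller postpones it. The cheapest move has a tiny side effect. This effect is amplified within the prediction window only when the move is due, and the move is then abandoned.

*Proof.* Constants $c_1,c_2,c_3$ below depend only on $N_c$. Put $T=mN_c$, $\gamma=q^{-T}$ and $\eta=\gamma^{-4}$, where $q\in(0,1)$ is fixed in Step 5. Let
$$F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad h(s)=\begin{bmatrix}s\\1\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\end{bmatrix},$$
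so that $Fh(s)=h(s+1)$ and $Ff=f$. The plant has state $(\xi,\zeta)\in\mathbb R\times\mathbb R^2$ and equations
$$\begin{aligned}\xi_{k+1}&=2\xi_k+\beta_ku^{(1)}_k+\eta u^{(2)}_k,\\
\zeta_{k+1}&=\alpha_k\big(F\zeta_k+\eta h(s_k)u^{(3)}_k\big)+\delta_kf u^{(1)}_k.\end{aligned}\tag{7}$$
The scheduling vector is $p=(\gamma\alpha,\alpha s,\beta,\delta)$, with $\alpha\in[0,\gamma]$, $s\in[\frac12,M-1]$ and $\beta,\delta\in[0,1]$. Thus $\mathbb P$ is a triangle times a square, (7) is affine in $p$, and $\|\mathcal A\|\le2/\gamma$. The frozen plant is controllable when $\alpha>0$, so Lemma 2 applies.

*Step 1: Condition 1.* Take $u^{(1)}=0$ and cancel $\xi$ with $u^{(2)}_0$. Assign any admissible $s_j$ where $\alpha_j=0$. The numbers $s_j+1-s_{j+1}$, $0\le j\le M-2$, sum to at least $1/2$. Hence, for some $j$,
$$\det[h(s_j+1)\ \ h(s_{j+1})]\ge1/(2M).$$
Keep $u^{(3)}=0$ before time $j$ and write $F^2\zeta_j=\mu_1h(s_j+1)+\mu_2h(s_{j+1})$. The inputs $u_j^{(3)}=-\mu_1/\eta$ and $u^{(3)}_{j+1}=-\alpha_j\mu_2/\eta$ give $\zeta_{j+2}=0$, and they are $O(\|x_0\|)$.

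*Step 2: The scheduling signal.* Let $\delta=\lambda_\sigma^{-1/2}$, and take $\vartheta_0\le\eta$ so that $\delta\le\eta$. Extend $T$-periodically the values
$$\beta_j=q^{T-j},\quad s_j=\min\{j,M-1\},\quad 
\alpha_j=\begin{cases}1,&j<N_c-2,\\ \gamma,&j=N_c-2,\\0,&j>N_c-2,\end{cases}\qquad 1\le j\le T,$$
with $\delta_T=\delta$ and $\delta_j=0$ otherwise. Set $\xi^*=2^{-m-1}/\gamma$. Our induction hypothesis at an update time $k$ is
$$|\xi_j|\le\xi_k,\quad\|\zeta_j\|\le\xi_k/\gamma\quad(j\le k),\qquad\|u_j\|\le\gamma\xi_k\quad(j<k).\tag{8}$$
It holds at $k=0$. Assume that it holds at $k$ and that $\xi_k\le\xi^*$. Put $S=\xi_k/\beta_{k+m}$, so that $\xi_k\le S\le q\gamma\xi_k$.

*Step 3: The cost of postponing.* Continue the true past with the single nonzero input $u^{(1)}_{k+m}=-2^{m+1}S$. This input is admissible and makes $\xi$ zero from time $k+m+1\le k+M$ on.

By (8), the free response of $\zeta$ has norm at most $N_c\xi_k$ at each time. It vanishes from time $k+M$ on. Indeed, the phase $k\bmod T$ is zero or at least $m\ge\tau$, so one of $\alpha_k,\dots,\alpha_{k+M-1}$ is zero.

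The input affects $\zeta$ only if $k+m\equiv0\pmod T$. Its contribution then has constant norm $2^{m+1}\delta S$ to the end of the window, because the amplified state would appear only at time $k+m+N_c-1$.

Apply Lemma 1(b) to this trajectory, whose norm is $O(\xi_k)$. Put three terms into $\sigma$: the measurement errors, the terminal residual of $\zeta$, and the error $e$. Their norms, multiplied by $\sqrt{\lambda_\sigma}$, are at most $\sqrt\tau\,\xi_0$, $\sqrt\tau\,2^{m+1}S$ and $O(\vartheta)\xi_k$. Also $\sqrt{\lambda_g}\|g\|=O(\vartheta)\xi_k$. For small $\vartheta_0$, the optimizer of (6) therefore satisfies
$$\|\bar u_i\|\le W_k\le c_1S\le c_1q\gamma\xi_k,\qquad i\ge0.\tag{9}$$

*Step 4: The cheapest move is abandoned.* Suppose $k\equiv0\pmod T$. By Lemma 1(a) and (4), the optimal $\tilde x=\bar x+\sigma$ obeys (7) up to errors of norm at most
$$(2/\gamma+O(\vartheta))\delta W_k\le3\delta W_k/\gamma .$$
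Let $\omega_i=[1,\ 1-i]\tilde\zeta_i$. Without these errors, we would have $\omega_1=\delta\bar u_0^{(1)}$ and, for $1\le i\le N_c-2$,
$$\omega_{i+1}=\alpha_i\big(\omega_i+\eta(s_i-i)\bar u_i^{(3)}\big)=\alpha_i\omega_i.$$
The last equality holds because $s_i=i$ for $i<M$ and $\bar u_i=0$ for $i\ge M$. Including the errors gives
$$|\omega_{N_c-1}-\gamma\delta\bar u_0^{(1)}|\le3N_c^2\delta W_k.$$
Since $\bar x_{N_c-1}=0$, (4) gives $|\omega_{N_c-1}|\le N_c\delta W_k$. Consequently,
$$|\bar u_0^{(1)}|\le4N_c^2W_k/\gamma\le4N_c^2c_1q\,\xi_k.\tag{10}$$

*Step 5: Growth.* For $0\le i<m$, either $\beta_{k+i}\le q\beta_{k+m}$, or $i=0$ and (10) applies. Together with (9), this yields
$$|\xi_{k+i+1}-2\xi_{k+i}|\le c_2q\,\xi_k.$$
Choose $q$ with $c_1q\le1$ and $c_2q\le\frac12$. Then $\xi$ grows by a factor of at least $3/2$ in each of these steps, and all inputs applied so far have norm at most $\gamma\xi_k$.

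Along the chosen scheduling, $\zeta$ depends only on the last $N_c$ inputs, and each is amplified by $\gamma$ at most once. Hence, for $j\le k+m$,
$$\|\zeta_j\|\le c_3\gamma(\eta+\delta)\gamma\xi_k\le2c_3\gamma^{-2}\xi_k.$$
Requiring also $2c_3q\le1$ proves (8) at $k+m$. These choices of $q$ depend only on $N_c$, and $\vartheta_0$ is chosen afterwards. ∎

### C. Conditions that restore stability

The restriction $m<M$ cannot be removed. Moreover, the example needs the gap between steering to zero and reaching every state.

**Proposition 1.** *Consider (1) with Condition 1, a PE dictionary and $\tau\le m\le M$. Suppose that either $m=M$, or the $M$-step reachability matrix has full row rank for every scheduling sequence. Then (6) is locally PES for every tuning rule with $\nu\to0$ and $\lambda_\sigma\varepsilon^2\to0$.*

The proof is in Appendix B.

## V. Regularized LPV-DPC with state measurements

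### A. The scheme

Write $N=N_c$ and take the window $i=0,\dots,N$. At $i=N$, keep only the state rows of (3). Lemma 1 remains valid. The robust scheme of [1, Sec. VI-B] solves
$$\begin{aligned}\min\ &V_f(\bar x_N)+\textstyle\sum_{i=0}^{N-1}\ell(\bar u_i,\bar x_i)+\mathcal R\\
\text{s.t. }&(3),\qquad\bar x_0=z_k,\qquad\bar u_i\in\mathbb U,\qquad\bar x_N\in\mathbb X_f\end{aligned}\tag{11}$$
at every time and applies $\bar u_0$. The problem is always feasible, with $g=0$.

**Condition 2.** $V_f(x)=x^\top Zx$ with $Z\succ0$, and $\mathbb X_f\subseteq\mathbb X$ is closed and convex, with the origin in its interior. For some $K(p)$, with $A_K=A+BK$, and for all $p\in\mathbb P$ and all $x$,
$$V_f(A_K(p)x)+\ell(K(p)x,x)\le V_f(x),\quad K(p)\mathbb X_f\subseteq\mathbb U,\quad A_K(p)\mathbb X_f\subseteq\mathbb X_f.$$

Under this condition, the nominal scheme is exponentially stable from every feasible state [1, Thm. 2]. We call $\mathbb X_f$ *contractive* if $A_K(p)\mathbb X_f\subseteq\mu\mathbb X_f$ for some $\mu<1$ and all $p$.

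Two terminal sets are proposed in [1, Sec. V-C]. The first is a sublevel set of $V_f$, which is always contractive. The second is the maximal invariant polytope, which need not be.

### B. Permanent saturation

Let $\mathbb P=[-\frac12,\frac12]$ and $\mathbb U=[-1,1]$. Define $w_k=(a_k,b_k,c_k,d_k)$ by
$$\begin{aligned}a_{k+N}&=(1-p_k)u_k,&\qquad b_{k+N}&=a_k+3p_ku_k,\\
c_{k+N}&=b_k-p_ku_k,&d_{k+N}&=\tfrac12d_k-u_k.\end{aligned}\tag{12}$$
The measured state is
$$x_k=\mathrm{col}(Dw_k,\dots,Dw_{k+N-1}),\qquad D=\mathrm{diag}(\eta,1,1,1),\qquad\eta=\frac1{1000N^2}.$$
Take $\ell(u_k,x_k)=u_k^2+\sum_{j=0}^{N-1}\|w_{k+j}\|^2$ and $K=0$, and let $V_f$ be the total cost of the zero-input response. Let $\mathbb X=\mathbb X_f$ be the box on which every block has $|a|,|b|,|c|\le1$ and $|d|\le25$.

The matrix $A$ is constant and Schur stable, so $\mathcal A=0$. The box is invariant under zero input. It is therefore the maximal invariant set, which [1, Algorithm 3] returns, and Condition 2 holds. At $p=0$, each residue class of time modulo $N$ carries a controllable fourth-order system, so Lemma 2 applies.

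Let $\mathbb X_0\subset\frac{24}{25}\mathbb X_f$ be the box on which every block has $|a|,|b|,|c|\le\frac12$ and $22\le d\le24$.

**Theorem 2.** *For every $N\ge1$ and every PE dictionary of (12), there is a $\vartheta_0>0$ with the following property. If $\vartheta\le\vartheta_0$, $x_0\in\mathbb X_0$ and*
$$p_k\equiv p=4\sqrt{N/\lambda_\sigma},$$
*then (11) applies $u_k=1$ for all $k\ge0$, for every noise realization. In particular, $d_k\to-2$.*

*Proof.* We write $o(\cdot)$ for estimates that are uniform as $\vartheta\to0$. Note that $p=o(1)$, $\varepsilon=o(p)$ and $\lambda_\sigma p^2=16N$. Assume inductively that $u_0=\dots=u_{k-1}=1$. By (12), one of two cases holds:

- (I) $k<2N$, with $|b_k|\le\frac12+3p$ and $d_k\ge10$;
- (II) $k\ge2N$, with $b_k=1+2p$ and $d_k\ge-2$.

*Step 1: The cost.* In the coordinates $w$, the form $V_f$ is diagonal, with weights at most $3N$. The block $w_{k+N}$ occurs once in each of $x_{k+1},\dots,x_{k+N}$. Its $a$-entry has total weight $(N-1)+(1+2N)=3N$ in the cost. Its $d$-entry has total weight $(N-1)+(1+N/3)=4N/3$.

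The zero-input response from $x_k$ has $|a|\le1$, $|b|,|c|\le1+2p$ and $|d|\le24$. Apply Lemma 1(b) to it, clip its future states to $\mathbb X$, and put all discrepancies into $\sigma$. This gives a feasible point with $\|\sigma\|\le\sqrt8Np+o(p)$ and $\|w\|^2\le628$ in every block. Hence
$$W_k^2\le4\cdot628N^2+128N^3+o(1)\le52^2N^3.$$
By (4), the optimizer has $\sigma=O(p)$ and $\varepsilon_d\|g\|=o(p)$.

*Step 2: The optimal prediction.* For $1\le i\le N$, let $D\,\mathrm{col}(\bar a_i,\bar b_i,\bar c_i,\bar d_i)$ be the block of $\bar x_i$ that predicts $Dw_{k+N}$. Denote its slack entries by $\sigma_i^a,\dots,\sigma_i^d$. Let $\sigma_0^a,\dots,\sigma_0^d$ be the slack entries of the first block of $\bar x_0$. Lemma 1(a) gives
$$\begin{aligned}\bar a_i+\sigma_i^a/\eta&=(1-p)\bar u_0+o(p),\\
\bar c_i+\sigma_i^c&=b_k+\sigma_0^b-p\bar u_0+o(p),\\
\bar d_i&=\tfrac12d_k-\bar u_0+O(p).\end{aligned}\tag{13}$$
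Thus $\bar d_N>-25$, and $\bar c_N>-1$ in case (I). Also $\bar a_N<1$. Otherwise (13) would force $\sigma_N^a<0$, and lowering $\bar a_N$ with $\eta\bar a_N+\sigma_N^a$ fixed would reduce both $V_f$ and $\mathcal R$.

*Step 3: A feasible direction.* Suppose that $\bar u_0<1$. Put $\chi=0$ in case (I) and $\chi=\frac12$ in case (II). The signal whose only nonzero entries are
$$\Delta u_k=1,\qquad\Delta w_k=(-3p,\chi p,0,0),\qquad\Delta w_{k+N}=(1-p,0,(\chi-1)p,-1)$$
is a trajectory of (12) on the window. Lemma 1(b) represents it by some $\Delta g=O(1)$, with an error $O(\varepsilon_d)$.

Assign this error and the change of the initial state to $\sigma$. In case (II), also assign the change of the terminal $c$-entry to $\sigma_N^c$. Assign all other changes to $(\bar u,\bar x)$. By Step 2, a small positive step in this direction is feasible.

*Step 4: The direction lowers the cost.* We bound half the directional derivative. By (13) and Step 1, the stage and terminal costs contribute
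$$\bar u_0+3N\bar u_0-\tfrac{4N}3\big(\tfrac12d_k-\bar u_0\big)+o(1)\le\tfrac{2N}3(8-d_k)+o(1).$$
The penalty on $g$ contributes $O(\sqrt{\lambda_g})=o(1)$. The representation error contributes $O(\sqrt{\lambda_\sigma}\varepsilon_d)=o(1)$. The change of $\sigma_0^a$ contributes at most
$$3\eta p\lambda_\sigma|\sigma_0^a|\le12\eta\sqrt N\,W_k\le0.624.$$
In case (II), the changes of $\sigma_0^b$ and $\sigma_N^c$ contribute in addition
$$\tfrac12\lambda_\sigma p(\sigma_0^b-\sigma_N^c)=\tfrac12\lambda_\sigma p\big(\bar c_N-1-2p+p\bar u_0+o(p)\big)\le-8N+o(1),$$
where we used (13) and $\bar c_N\le1$. In both cases the total is at most $-\frac{4N}3+0.624+o(1)<0$. This contradicts optimality, so $u_k=1$. ∎

*Remark 1.* The failure is not caused by the absence of state constraints in (11). If $\bar x_i\in\mathbb X$ is imposed for all $i\ge1$, Steps 1 and 2 still apply. In case (II), take $\chi=N/(N+1)$ and treat every $\bar c_i$ as $\bar c_N$. The last contribution becomes $\frac{\lambda_\sigma p}{N+1}\sum_{i=1}^N(\sigma_0^b-\sigma_i^c)\le-8N+o(1)$.

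### C. Contractive terminal sets

Let $\mathcal X(p)$ be the set of states in $\mathbb X$ that inputs in $\mathbb U$ can steer into $\mathbb X_f$ in $N$ steps along $p$. It contains $\mathbb X_f$ and all nominally feasible states in $\mathbb X$.

**Theorem 3.** *Let the dictionary be PE, let Condition 2 hold with a contractive $\mathbb X_f$, and let $\theta\in(0,1)$. There are $\nu_0,C>0$ and $\rho\in(0,1)$ such that, if $\nu\le\nu_0$, the closed loop of (11) satisfies*
$$\|x_k\|\le C\rho^k\|x_0\|+C\varepsilon$$
*for all scheduling signals, all $x_0\in\theta\mathcal X(p)$ and all noise, including scheduling noise. Without contractivity, the same holds for $x_0$ near the origin.*

The proof is in Appendix C. It absorbs perturbations in the margin of the terminal set, an idea from the inherent robustness analysis of model-based predictive control [11], [12]. Theorem 2 shows that the first assertion fails, with $\theta=24/25$, if contractivity is weakened to invariance.

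## VI. Tuning the regularized schemes

Theorems 1 and 2 apply to every tuning rule with $\lambda_g\to0$ and $\lambda_\sigma\to\infty$, because zero noise is admissible. They also apply to nonzero noise. For the conjectured rule $\lambda_g=\kappa_g\varepsilon$, $\lambda_\sigma=\kappa_\sigma/\varepsilon$, with any positive constants,
$$\vartheta^2=(\kappa_g+\kappa_\sigma^{-1}+\kappa_\sigma)\,\varepsilon+\frac{\kappa_\sigma}{\kappa_g}\Big(\frac{\varepsilon_d}{\varepsilon}\Big)^2.$$
With exact scheduling and small $\varepsilon$, both failures therefore occur whenever the finitely many dictionary errors are below a fixed fraction of $\varepsilon$. For independent, uniformly distributed errors, this event has a positive probability that does not depend on $\varepsilon$.

**Theorem 4.** *Fix a tuning rule, and let the plant, horizon, weights, constraints and PE dictionary range over all designs that satisfy Condition 2.*

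*(i) The rule makes (11) locally PES for all designs with contractive $\mathbb X_f$ if and only if*
$$\lambda_g\to0,\qquad\lambda_\sigma\to\infty,\qquad\varepsilon^2/\lambda_g\to0\qquad(\varepsilon\to0).$$
*In that case, these designs are PES on $\theta\mathcal X(p)$ for every $\theta\in(0,1)$.*

*(ii) No rule makes (11) PES on $\frac{24}{25}\mathbb X_f$ for all designs.*

For power laws $\lambda_g=\varepsilon^a$ and $\lambda_\sigma=\varepsilon^{-b}$, the condition in (i) is $0<a<2$ and $b>0$. Inverse proportionality of $\lambda_\sigma$ to the noise level is thus not needed.

*Proof.* The three limits say that $\nu\to0$, so sufficiency in (i) follows from Theorem 3.

For necessity, suppose that $\nu^2\ge2c>0$ along a sequence $\varepsilon\to0$. Take the unscheduled plant $x_{k+1}=2x_k+u_k$ with
$$N=Q=1,\quad R=4/c,\quad K=-2,\quad Z=1+4R,\quad\mathbb U=[-2,2],\quad\mathbb X=\mathbb X_f=[-1,1].$$
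Condition 2 holds and $\mathbb X_f$ is contractive. The dictionary $\breve u=t(0,1,0,0)$, $\breve x=t(0,0,1,2)$, with $t^2=c/(4Z)$, is PE. Let its first state be measured as $\varepsilon$, and let all other measurements be exact.

Put $v=tg_3$ and $u=tg_2$, and ignore the inequality constraints for the moment. Minimizing over the other variables leaves the cost
$$x_k^2+\Lambda(v-x_k)^2+\lambda v^2+(R+\lambda)u^2+Z'(2v+u)^2,$$
where $\Lambda^{-1}=\lambda_\sigma^{-1}+\varepsilon^2/\lambda_g$, $\lambda=\lambda_g/t^2$ and $Z'=(Z^{-1}+\lambda_\sigma^{-1})^{-1}$. Comparison with $u=v=0$ gives $Ru^2\le\Lambda x_k^2$ at the minimizer. The minimizer also satisfies $u=-2Z'v/(R+\lambda+Z')$ and $|v|\le|x_k|$.

Either $\Lambda\le1/c$ or $\lambda_g\ge c$. In both cases $|u|\le|x_k|/2$. The constraints are met when $|x_k|\le\frac12$, because $|\bar x_1|\le|2v+u|\le2|x_k|$. Thus every small nonzero state grows until it exceeds $\frac12$ in magnitude, and local PES fails.

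For (ii), this example excludes rules with $\nu\not\to0$. Theorem 2 with zero noise excludes all other rules. ∎

## VII. Conclusions

The hypotheses that guarantee nominal stability of LPV-DPC do not guarantee practical stability after slack regularization. For the terminal equality scheme, the guarantee fails even locally. With measured state, it is restored by executing the whole plan or by requiring reachability along every scheduling sequence. For the state-feedback scheme, contractive terminal sets such as the ellipsoids of [1] retain the guarantee, also with noisy scheduling. Maximal invariant polytopes retain it locally, but can lose it within their own interior.

These are worst-case results. The plants depend on the horizon, the scheduling depends on the slack weight, and the plant of Theorem 1 has widely separated gains. Positive results for general outputs, and the behavior of projection-based or matrix-weighted regularizers, remain open.

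## Appendix

### A. Proof of Lemma 2

The lifted trajectories $(u,x,p\otimes x,p\otimes u)$ of length $L$ lie in the solution space $\mathcal L$ of (5) taken at $p=0$. We show that they span $\mathcal L$.

A linear functional on lifted trajectories has the form $\sum_{i=1}^L\big(f_i(p_i)^\top x_i+h_i(p_i)^\top u_i\big)$, with $f_i$ and $h_i$ affine. Suppose that it vanishes on all of them. By controllability, $x_L$ can be any vector. Moreover, $u_L$ and $p_L$ can be changed without affecting the other samples. Since $\mathbb P$ has nonempty interior, $h_L=0$ and $f_L$ is constant.

If $L=1$, the functional is therefore zero. Otherwise, subtracting $f_L^\top$ times the last equation defining $\mathcal L$ leaves a vanishing functional of the same form and of length $L-1$. By induction, the original functional vanishes on $\mathcal L$.

Hence finitely many lifted trajectories span $\mathcal L$. Connecting them by controllability gives one PE trajectory. ∎

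### B. Proof of Proposition 1

Let $X_k=\|(u,x)_{[k-\tau,k-1]}\|$. Let $V_k$ be the square root of the least cost of steering $x_k$ to zero in $M$ steps without inequality constraints. By Condition 1, $V_k$ is a norm of $x_k$ that is uniformly equivalent to $\|x_k\|$. In particular, $V_k=O(X_k)$.

Put $\varepsilon'=\sqrt{\lambda_\sigma}\,\varepsilon$, which is at least $\varepsilon$ for small $\nu$, and put $E_k=(\nu+\varepsilon')X_k+\varepsilon'$. For small $X_k$, the plan attaining $V_k$ satisfies the input constraints. Lemma 1(b) then gives $W_k\le V_k+O(E_k)$.

By Lemma 1(a) and (4), the true response to $\bar u$ differs from $\bar x$ by $O(\nu W_k+\varepsilon)=O(E_k)$. All samples in the next $m$ steps are thus $O(V_k+E_k)$. Since $\tau\le m$, also $X_{k+m}=O(V_k+E_k)$.

If $m=M$, then $V_{k+m}=O(E_k)$. Under the rank assumption, compactness allows an $O(E_k)$ correction of $\bar u$ that steers $x_k$ exactly to zero, at cost at most $(V_k+O(E_k))^2$. Its first stage costs at least $cV_k^2$, for a fixed $c\in(0,1)$. Its tail, padded with zeros, steers to zero a state within $O(E_k)$ of $x_{k+m}$. In either case,
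$$V_{k+m}\le\sqrt{1-c}\,V_k+O(E_k).$$

Set $Y_k=V_k+\kappa X_k$ with a small fixed $\kappa>0$. For small $\nu+\varepsilon'$, the two recursions give $Y_{k+m}\le\rho Y_k+O(\varepsilon')$ with $\rho<1$. If $X_0$ is small, this keeps $X_k$ small at all update times. Iteration proves local PES with $\psi=O(\varepsilon')$. ∎

### C. Proof of Theorem 3

If $x_0\in\theta\mathcal X(p)$, scaling gives an admissible input that steers $x_0$ into $\theta\mathbb X_f$. This set has a positive distance from the complement of $\mathbb X_f$. Apply Lemma 1(b) to the response to this input from $z_0$. For small $\nu$, the result is a feasible point without slack. Hence $W_0\le\bar W$ for a constant $\bar W$.

Whenever $W_k\le\bar W$, we have $W_k=O(\|z_k\|)$. For $z_k$ in a small fixed ball, this follows by applying Lemma 1(b) to the response under $K(p)$. Outside that ball, it follows from $W_k\le\bar W$. Conversely, $W_k^2\ge z_k^\top Qz_k$. Thus there is a $\rho_0<1$ with
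$$W_k^2-z_k^\top Qz_k\le\rho_0^2W_k^2.$$

Assume $W_k\le\bar W$, and shift the optimizer:
$$u'=(\bar u_1,\dots,\bar u_{N-1},K(p_{k+N})\bar x_N),\qquad x'=(\bar x_1,\dots,\bar x_N,A_K(p_{k+N})\bar x_N).$$
The input $u'$ is admissible, and $x'_N\in\mu\mathbb X_f$. By Condition 2, the stage and terminal costs of $(u',x')$ sum to at most $\rho_0^2W_k^2$.

By Lemma 1(a) and (4), this pair satisfies (1) up to errors $O(\nu W_k)$, and $x'_0=z_{k+1}+O(\nu W_k+\varepsilon)$. Apply Lemma 1(b) to the exact response to $u'$ from $z_{k+1}$. We obtain a prediction without slack that lies within $O(\nu W_k+\varepsilon)$ of $x'$, and for which $\sqrt{\lambda_g}\|g\|=O(\nu W_k+\varepsilon)$. For small $\nu$, its terminal state lies in $\mathbb X_f$, because $\mu<1$. The triangle inequality gives
$$W_{k+1}\le(\rho_0+O(\nu))W_k+O(\varepsilon).$$
For small $\nu_0$, this preserves $W_k\le\bar W$ and yields $W_k\le\rho^kW_0+O(\varepsilon)$ with $\rho=(1+\rho_0)/2$. The claim follows from $\|x_k\|=O(W_k+\varepsilon)$ and $W_0=O(\|x_0\|+\varepsilon)$.

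Without contractivity, choose $\bar W$ so small that $W_k\le\bar W$ forces $x'_N\in\frac12\mathbb X_f$. The local bound $W_0=O(\|z_0\|)$ gives $W_0\le\bar W$ for small $x_0$ and $\varepsilon$, and the same argument applies. ∎

## References

[1] C. Verhoek, J. Berberich, S. Haesaert, R. Tóth, and H. S. Abbas, "A linear parameter-varying approach to data predictive control," arXiv:2311.07140, extended version.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. European Control Conference*, 2019.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Transactions on Automatic Control*, vol. 66, no. 4, 2021.

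[5] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Stability in data-driven MPC: An inherent robustness perspective," in *Proc. 61st IEEE Conference on Decision and Control*, 2022.

[6] J. Bongard, J. Berberich, J. Köhler, and F. Allgöwer, "Robust stability analysis of a simple data-driven model predictive control approach," *IEEE Transactions on Automatic Control*, vol. 68, no. 5, 2023.

[7] C. Verhoek, I. Markovsky, S. Haesaert, and R. Tóth, "A behavioral approach for LPV data-driven representations," *IEEE Transactions on Automatic Control*, 2025.

[8] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear parameter-varying systems with noisy data," arXiv:2611.31545, 2026.

[9] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, no. 10, 2004.

[10] E. C. Kerrigan and J. M. Maciejowski, "Soft constraints and exact penalty functions in model predictive control," in *Proc. UKACC International Conference on Control*, 2000.

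[11] S. Yu, M. Reble, H. Chen, and F. Allgöwer, "Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control," *Automatica*, vol. 50, no. 9, 2014.

[12] D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings, "On the inherent robustness of optimal and suboptimal nonlinear MPC," *Systems & Control Letters*, vol. 106, 2017.
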